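# Exponentially long self-oscillations in discrete-time relay feedback systems with dead zone and convex impulse response

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a relay with dead zone in feedback with a delayed plant whose impulse response is decreasing, Tong, Grussler and Chong showed that a class of unimodal self-oscillations is sign-symmetric and has periods at most linear in the delay $P_d$. We study what remains true without unimodality. Suppose that the impulse response is also convex and that its first two samples carry more than half of the static gain. We prove that every self-oscillation whose relay output never vanishes is then half-wave symmetric, with period at most $2P_d+2$. Isolated zeros destroy both conclusions. For every $\varepsilon>0$, we construct a rational plant in this class and a dead zone below $\varepsilon$ times its static gain such that, for every sufficiently large delay, the loop has a robust self-oscillation of least period $2^{\Omega(P_d)}$, as well as one that is not sign-symmetric. Under the ideal relay, all least periods of the same plant are at most $2P_d+2$. Exponential growth is the fastest possible for oscillations that keep a fixed distance from the relay thresholds.

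## 1 Introduction

Relay feedback is a standard way of making a plant oscillate, and the resulting period is used to identify the plant and tune its controller [1]. For a plant with a delay and a decreasing impulse response, one expects this period to be proportional to the delay. One also expects a narrow dead zone to make little difference. This paper shows that both expectations can fail by an exponential factor.

In continuous time, symmetric relay loops around general plants can have asymmetric periodic solutions [2, 3]. With a delay, first-order loops have a hierarchy of increasingly rapid oscillations [4], and second-order loops can have many coexisting stable ones [5].

The closest earlier work is that of Tong, Grussler and Chong, who treated the discrete-time ideal relay in [6] and the relay with dead zone in [7]. They consider plants $z^{-P_d}G_0(z)$ whose impulse response $g_0$ is strictly decreasing. Their oscillations are unimodal, and the relay output has cyclic variation two even when its zeros are counted with either sign. Such oscillations are sign-symmetric [7, Theorem 2]. They satisfy $P\le 2(P_d+P_s)$, where $P_s$ is the number of samples that $g_0$ needs to accumulate more than half of its sum [7, Theorem 4]. If $g_0$ is convex and $P_d>1$, then $P\le 4P_d+2$ [7, Corollary 2]. Both papers leave oscillations of higher variation to future work. The sequel [8] gives necessary sector conditions and amplitude bounds for general periodic solutions.

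Long periods are known for threshold recurrences whose weights have no prescribed shape. Ndoundam and Matamala [9] obtained superpolynomial periods with negative weights, and iterated linear thresholds can emulate circuits [10]. These constructions choose new weights for each memory length or circuit. Here, the weights are decreasing, convex and fixed, and only the delay varies.

We work with plants for which $g_0$ is convex and $P_s\le2$. We first extend sign-symmetry and the bound $P\le 2P_d+2$ to oscillations with any number of peaks, provided that the relay output never vanishes. We then show that this proviso cannot be removed. With a dead zone, suitable plants of the same class simulate nonlinear feedback shift registers whose length is proportional to the delay. A binary counter then gives a period exponential in $P_d$. To our knowledge, no superlinear lower bound was previously known for a fixed plant with convex impulse response.

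Several ingredients are borrowed. The energy argument for the positive result is in the spirit of Goles and Olivos [11], and it uses the decomposition of a convex sequence into ramps that underlies Pólya's criterion. Viewing a long delay line as a spatial medium is standard [12]. Counters on a circular tape have been used to obtain long cycles in monotone Boolean networks [13]. We also use the familiar devices of cancelling moments and of avoiding cross-talk with a Sidon set. The new step is to write, read and erase bits with a single convex filter.

Sections 2 and 3 fix the notation and the problem. Section 4 reduces the loop to a recursion for its switching times. Section 5 contains the results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $r_+=\max(r,0)$, $(k:l)=\{k,\dots,l\}$ and $\Delta x(t)=x(t+1)-x(t)$. The backward shift is $(Zq)_n=q_{n-1}$. Lists may contain repeated entries. For $\chi\ge0$, the relay $\operatorname{rel}_\chi(r)$ equals $1$ if $r>\chi$, equals $-1$ if $r<-\chi$, and equals $0$ otherwise. The case $\chi=0$ is the *ideal relay*.

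### 2.2 Linear time-invariant systems

A causal impulse response $g_0\in\ell_1$ has the transfer function $G_0(z)=\sum_{t\ge0}g_0(t)z^{-t}$ and the static gain $G_0(1)$. It acts on bounded sequences by $(g_0*x)(t)=\sum_{j\ge0}g_0(j)x(t-j)$. For positive $g_0$, let
$$P_s=\min\Big\{t\ge1:\ \sum_{j<t}g_0(j)>\sum_{j\ge t}g_0(j)\Big\}.$$

## 3 Problem Statement

For a delay $P_d\ge1$ and a dead zone $\chi_0\ge0$, consider
$$u(t)=-(g_0*x)(t-P_d),\qquad x(t)=\operatorname{rel}_{\chi_0}(u(t)),\qquad t\in\mathbb Z. \tag{1}$$

**Assumption 1.** The sequence $g_0\in\ell_1$ is positive, strictly decreasing and convex on $\mathbb Z_{\ge0}$.

A *self-oscillation* is a nonconstant periodic solution $u$ of (1). Its least period $P$ is also the least period of $x$. We call it

- *zero-free* if $x$ never vanishes;
- *sign-symmetric* if $x$ sums to zero over a period;
- *half-wave symmetric* if $P$ is even and $u(t+P/2)=-u(t)$ for all $t$.

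Its *margin* is $\min_t\big||u(t)|-\chi_0\big|$.

We ask how fast $P$ can grow with $P_d$ when $g_0$ and $\chi_0$ are fixed, and whether Assumption 1 forces sign-symmetry.

## 4 Self-oscillations via switching times

We describe relay outputs by their switching times, measured in half samples. For an integer sequence $q$ whose increments are at least $10$, let
$$x_q(t)=\begin{cases}(-1)^n,& q_{n-1}<2t+1<q_n,\\ 0,&2t+1=q_n.\end{cases}$$
An even $q_n$ is a direct change of sign. An odd $q_n$ is a change of sign through a single zero.

For an integer $a\ge1$, define
$$H_a(Z)=a+\sum_{j=1}^{2a}(2a+1-j)Z^j,\qquad W_a(Z)=H_a(-Z).$$
Expanding the products gives
$$(1-Z)^2H_a=a-(a+1)Z^2+Z^{2a+2},\qquad (1+Z)W_a=(1-Z)\Big(a-\sum_{i=1}^aZ^{2i}\Big). \tag{2}$$
In particular, $W_a$ has a double root at $1$, so it annihilates affine sequences.

**Definition 1 (Switching recursion).** Let $\mathcal A$ be a nonempty finite list of positive integers, let $W=\sum_{a\in\mathcal A}W_a$, and let $\beta$ be a positive integer. An integer sequence $q$ *solves the switching recursion with delay $P_d$* if $|(Wq)_n|\ne\beta$ whenever $q_n$ is even and if, for some odd $N>0$ and all $n$,
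$$q_{n+N}=q_n+2P_d+1+\begin{cases}\operatorname{rel}_\beta((Wq)_n),&q_n\text{ even},\\0,&q_n\text{ odd}.\end{cases} \tag{3}$$

To realize (3), take positive integers $\Theta,\Gamma$ and put
$$k(t)=\sum_{a\in\mathcal A}\big((2a+1)\Theta-t\big)_+\quad(t\ge1),\qquad k(0)=\sum_{j\ge0}(-1)^j\sum_{t=j\Theta+1}^{(j+1)\Theta}k(t), \tag{4}$$
$$g_0(t)=\Gamma(3-t)_++k(t)+\tfrac12\,3^{-t},\qquad \chi_0=\beta\Theta. \tag{5}$$
This plant is a finite impulse response filter in parallel with a first-order lag.

**Lemma 1.** *Given $\mathcal A$, $\beta$ and $M,\varepsilon>0$, one can choose $\Theta$ and $\Gamma$ so that the following hold for (5).*

1. *The plant satisfies Assumption 1 and $P_s\le2$, and $\chi_0<\varepsilon G_0(1)$.*
2. *Under the ideal relay, every self-oscillation of this plant is zero-free.*
3. *Let $q$ solve the switching recursion with any delay $P_d$. Suppose that its increments are periodic and that $|q_n-q_{n-1}-2\Theta|\le M$ for all $n$. Then $x_q$ is the relay output of a self-oscillation of (1) with margin at least $1$.*

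## 5 Main Results

We first prove the positive result. We then embed shift registers in the loop and deduce the exponential lower bound.

### 5.1 Zero-free self-oscillations

The first theorem places no restriction on the number of peaks.

**Theorem 1.** *Let $g_0$ satisfy Assumption 1 with $P_s\le2$, and let $P_d\ge1$ and $\chi_0\ge0$. Every zero-free self-oscillation of (1) satisfies*
$$u(\cdot+P_d)=-u\qquad\text{or}\qquad u(\cdot+P_d+1)=-u.$$
*In particular, it is half-wave symmetric and sign-symmetric, and $P\le2P_d+2$.*

The condition on $P_s$ cannot simply be dropped.

**Example 1.** Let $k$ be given by (4) with $\mathcal A=(1)$ and $\Theta$ large. Obtain $g_0$ from $k(t)+\frac12 3^{-t}$ by adding $-7\Theta/2$, $3\Theta/2$ and $\Theta/2$ at $t=0,1,2$, respectively. This plant satisfies Assumption 1. With $\chi_0=0$ and $P_d=5\Theta-1$, it has a zero-free self-oscillation that is not sign-symmetric (Appendix F).

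### 5.2 Shift registers in a loop with dead zone

Once zeros are allowed, plants covered by Theorem 1 can carry out computations.

**Theorem 2.** *Let $\Sigma$ be a nonempty finite set, $F:\Sigma^2\to\Sigma$ and $\varepsilon>0$. There are a rational plant $G_0$ satisfying Assumption 1 with $P_s\le2$, a dead zone $0<\chi_0<\varepsilon G_0(1)$, and a constant $\kappa>0$ with the following properties.*

1. *If the relay is replaced by the ideal relay, then for every $P_d\ge1$, every self-oscillation is half-wave symmetric and has $P\le2P_d+2$.*
2. *For every sufficiently large $P_d$, there is an integer $\mu\ge\kappa P_d$ such that the periodic solutions of*
$$X_m=F(X_{m-2\mu},X_{m-2\mu-1}),\qquad m\in\mathbb Z, \tag{6}$$
*map injectively to self-oscillations of (1). A solution of least period $\Pi$ yields $P\ge\Pi/P_d$.*
3. *For every sufficiently large $P_d$, (1) has a self-oscillation that is not sign-symmetric.*

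*The oscillations in parts 2 and 3 have margin at least $1$. Every zero of their relay output has one neighbor equal to $1$ and the other equal to $-1$.*

The proof starts from a periodic solution of (3), called the *carrier*. Over successive passes through the loop, each of its switches drifts forward, pauses, drifts backward and pauses again. Small permanent displacements bring selected switches to the threshold $\beta$ just as a pause begins. A weak signal then decides whether such a switch moves by an extra half sample.

This displacement stores one bit for fifteen passes. It also reverses the parity of the switch. Since odd switches ignore their input in (3), the displaced switch leaves its pause one pass earlier and rejoins the carrier, which erases the bit. Long ramps in (4) read the stored bits in the meantime and implement NOR gates.

### 5.3 Exponential periods under time-delays

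Choosing $F$ to be a counter gives the main lower bound. An elementary upper bound has the same order.

**Theorem 3.** *For every $\varepsilon>0$, there are a rational plant $G_0$ satisfying Assumption 1 with $P_s\le2$, a dead zone $0<\chi_0<\varepsilon G_0(1)$, and constants $c,R>0$ with the following property. Let $P_{\max}(P_d)$ be the largest least period among self-oscillations of (1) with margin at least $1$. Then*
$$2^{cP_d}\le P_{\max}(P_d)\le3^{P_d+R}$$
*for all sufficiently large $P_d$. Under the ideal relay, every self-oscillation of the same plant has $P\le2P_d+2$.*

Thus, without unimodality, the bounds $2(P_d+P_s)$ and $4P_d+2$ of [7] have no subexponential replacement, even with constants that depend on the plant and the dead zone.

**Remark 1.** Because of the margin, the same relay outputs persist for every $\tilde g_0$ and $\tilde\chi_0$ with $\|\tilde g_0-g_0\|_1+|\tilde\chi_0-\chi_0|<1$. This neighborhood does not depend on $P_d$. Likewise, a sufficiently small perturbation of the state of a stable realization never changes the relay output, so it decays. The oscillations are therefore locally exponentially stable.

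**Remark 2.** The plant depends on $\varepsilon$. Its order is very large, and both $c$ and the margin relative to $G_0(1)$ are very small. We have not tried to optimize them.

## 6 Conclusion

For convex impulse responses with $P_s\le2$, sign-symmetry and a linear period bound hold for all zero-free self-oscillations. Within the same class, isolated zeros of the relay output permit asymmetry and exponentially long periods. We do not know whether exponential periods occur for parallel connections of first-order lags, or for a fixed convex plant with larger $P_s$ under the ideal relay.

## Appendix A Auxiliary Results

### The carrier

Fix an integer $\omega\ge200$ with $\omega\equiv5\pmod 8$, and let $Q=(19\omega+1)/2$. Then $4\mid Q$, and both $19$ and $\omega$ are coprime to $2Q$. Define $S:\mathbb Z\to\mathbb Z$ by
$$S(\varphi)=Q/2-\max(|\varphi|,8)\quad\text{for }|\varphi|\le Q/2,\qquad S(\varphi+Q)=-S(\varphi).$$
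Put
$$h(\varphi)=9S(\varphi)+\sum_{j=1}^{18}(19-j)S(\varphi+j\omega),$$
so that $h(\varphi+Q)=-h(\varphi)$.

**Lemma 2.** *We have $h(\varphi)=-81\varphi-9\max(|\varphi|,8)$ for $|\varphi|\le\omega/4$, and $h(\varphi)\ge1000$ for $-Q+\omega/4\le\varphi\le-\omega/4$.*

*Proof.* Let $|\varphi|\le\omega/4$. Then
$$\varphi+j\omega\in[8,Q-8]\ \ (1\le j\le9),\qquad \varphi+j\omega\in[Q+8,2Q-8]\ \ (10\le j\le18). \tag{7}$$
In these two ranges, $S(\varphi+j\omega)$ equals $Q/2-\varphi-j\omega$ and $\varphi+j\omega-3Q/2$, respectively. The weights $19-j$ sum to $126$ and $45$. The terms in $\omega$ cancel under $j\mapsto19-j$. Hence $h(\varphi)=9S(\varphi)-9Q/2-81\varphi$, which is the first claim.

For the second claim, define $h^*$ like $h$, with $\omega$ replaced by $2Q/19$ and $S$ replaced by the $2Q$-periodic triangle wave that equals $Q/2-|\varphi|$ on $[-Q,Q]$. The weights total $180$, so $|h-h^*|\le180\cdot9=1620$.

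The function $r\mapsto h^*(-r)$ vanishes at $0$ and at $Q$. It is linear on each of the $19$ equal subintervals of $[0,Q]$, with slopes
$$72,90,54,70,36,50,18,30,0,10,-18,-10,-36,-30,-54,-50,-72,-70,-90.$$
It is therefore unimodal, and it is at least $72\omega/4\ge3600$ on $[\omega/4,Q-\omega/4]$. ∎

### Configurations

A *configuration* consists of the following data.

- An odd integer $T$, and a positive integer $N\equiv Q+19\pmod{2Q}$.
- A sequence $\nu:\mathbb Z\to\{0,\pm1\}$ with $\nu_{n+N}=-\nu_n$. The points of its support are *marks*.
- An $N$-periodic sequence $\iota:\mathbb Z\to\{0,1\}$ with $\rho$ ones per period. The points of its support are *stretch points*, and they serve to match the delay.
- A set $\mathcal E$ of decision points, where a *decision point* is an $n\in Q\mathbb Z$ with $\nu_n=(-1)^{n/Q}$.

We require all marks and stretch points to be distinct and more than $20$ apart. Define
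$$\varphi_n=-8-\omega n,\qquad d_n=-2(\nu_{n+2}-2\nu_{n+1}+\nu_n),\qquad \zeta_n-\zeta_{n-1}=2(\iota_n+\iota_{n-1}),\quad\zeta_0=0.$$
The stored bits are
$$p_{n+\ell N}=(-1)^\ell\nu_n\qquad(n\in\mathcal E,\ 1\le\ell\le15),$$
with $p=0$ elsewhere. Finally, set
$$q_n=Tn+\zeta_n+(-1)^n\big(S(\varphi_n)+d_n+p_n\big). \tag{8}$$
Every configuration satisfies $|q_n-q_{n-1}-T|<2Q$.

**Lemma 3.** *Let $\mathcal T$ be a nonempty finite list of positive integers with $8|\mathcal T|<Q$. There are $\mathcal A$ and $\beta$, depending only on $\omega$ and $\mathcal T$, with the following property. Consider a configuration with $NT+4\rho=2P_d+1$ whose stretch points are more than $2\max\mathcal T$ apart. Suppose that every decision point $n$ satisfies*
$$\nu_n\sum_{a\in\mathcal T}(H_ap)_n\ \begin{cases}=0,&n\in\mathcal E,\\ \le-Q,&n\notin\mathcal E.\end{cases} \tag{9}$$
*Then (8) solves the switching recursion with delay $P_d$.*

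*Proof.* **Phases.** Let $\theta_n\in[-Q/2,Q/2)$ be congruent to $\varphi_n$ modulo $Q$, and put $\sigma_n=(-1)^{(\varphi_n-\theta_n)/Q}$. The decision points are exactly the $n$ with $\theta_n=-8$ and $\nu_n=\sigma_n$.

Since $19\omega\equiv-1\pmod{2Q}$, we have $\varphi_{n+N}\equiv\varphi_n+Q+1\pmod{2Q}$. For $n\in\mathcal E$ and $1\le\ell\le15$, this gives $\theta_{n+\ell N}=\ell-8$. Thus $p_n\ne0$ implies $|\theta_n|\le7$ and $p_n=\nu_n=\sigma_n$.

As $N$ is odd, $d_{n+N}=-d_n$ and $\zeta_{n+N}=\zeta_n+4\rho$, we obtain
$$V_n:=(-1)^n(q_{n+N}-q_n-2P_d-1)=\Delta S(\varphi_n)-p_{n+N}-p_n.$$
Moreover, $q_n\equiv\theta_n+\max(|\theta_n|,8)+p_n\pmod 2$.

By (2), for every $a$,
$$(H_ad)_n=-2a\nu_{n+2}+2(a+1)\nu_n-2\nu_{n-2a},\qquad (W_a\zeta)_n=2a\iota_n-2\sum_{i=1}^a\iota_{n-2i}. \tag{10}$$

**The ramp $a=9$.** Put
$$w_n^0=(-1)^n(W_9q)_n=h(\varphi_n)+B_n+(H_9p)_n,\qquad B_n=(H_9d)_n+(-1)^n(W_9\zeta)_n.$$
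By (10) and the spacing requirement, $B_n=20\nu_n$ at marks and $|B_n|\le18$ elsewhere.

Suppose first that $|\theta_n|>\omega/4$. Then $p_n=p_{n+N}=0$ and $q_n$ is even. By Lemma 2, $h(\varphi_n)$ has modulus at least $1000$ and has the sign of $\Delta S(\varphi_n)=\pm1$. Also $|B_n+(H_9p)_n|\le200$. Hence $V_nw_n^0\ge800$.

Suppose next that $|\theta_n|\le\omega/4$. By (7), $p_{n-1}=\dots=p_{n-18}=0$, so
$$\sigma_nw_n^0=h(\theta_n)+\sigma_nB_n+9|p_n|.$$
Lemma 2 now gives all the cases.

| $p_n$ | $\theta_n$ | $q_n$ | $\sigma_nw_n^0$ | $\sigma_nV_n$ |
|---|---|---|---|---|
| $0$ | $\le-9$ | even | $\ge628$ | $1$ |
| $0$ | $-8$, decision point | even | $596$ | $1$ if $n\in\mathcal E$, else $0$ |
| $0$ | $-8,-6,\dots,6$, not a decision point | even | in $[-578,594]$ | $0$ |
| $0$ | $-7,-5,\dots,7$ | odd | not needed | $0$ |
| $0$ | $\ge8$ | even | $\le-700$ | $-1$ |
| $\pm1$ | $-7,-5,\dots,5$ | even | in $[-448,524]$ | $0$ |
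| $\pm1$ | $-6,-4,\dots,6$ | odd | not needed | $0$ |
| $\pm1$ | $7$ | even | $-610$ | $-1$ |

Thus $V_n=0$ whenever $q_n$ is odd. If $q_n$ is even and $n$ is not a decision point, then $|w^0_n|\ne596$ and $V_n=\operatorname{rel}_{596}(w_n^0)$.

**Decision points.** Put $w_n^1=(-1)^n\sum_{a\in\mathcal T}(W_aq)_n$, and let $n$ be a decision point. The carrier $S(\varphi_\cdot)$ and the terms $2(a+1)\nu_n$ in (10) contribute to $\sigma_nw_n^1$ an integer $\beta_0$ that depends only on $\omega$ and $\mathcal T$. The other terms in (10) contribute at most $4|\mathcal T|<Q/2$ in modulus. The remaining contribution is the left side of (9). With $\beta_1=\beta_0-Q/2$, it follows that
$$\sigma_nw_n^1>\beta_1\ \text{ if }n\in\mathcal E,\qquad \sigma_nw_n^1<\beta_1\ \text{ if }n\notin\mathcal E.$$

The operators $W_a$ annihilate affine sequences, so $|w^1_n|$ is bounded uniformly over all $n$ and all configurations. Choose an integer $\Lambda$ larger than this bound plus $|\beta_1|$. Let $\mathcal A$ consist of $\mathcal T$ and $\Lambda$ copies of $9$, and put $\beta=596\Lambda+\beta_1$. Then $(-1)^n(Wq)_n=\Lambda w_n^0+w_n^1$. For every even $q_n$, this number has modulus different from $\beta$, and $\operatorname{rel}_\beta$ maps it to $V_n$. ∎

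## Appendix B Proof of Lemma 1

**An expansion.** Let $q$ satisfy the bound on the increments. In this proof, $O(1)$ denotes a quantity bounded in terms of $\mathcal A$ and $M$ only, for large $\Theta$. We claim that
$$(-1)^n(k*x_q)(t)=\Theta(Wq)_n+O(1)\qquad\text{whenever }q_n=2t. \tag{11}$$

Let $\xi=(-1)^n$ on $(q_{n-1}/2,q_n/2)$, so that $x_q(t)=\int_t^{t+1}\xi$. Put $I(r)=\int_r^\infty k(\lceil s\rceil)\,ds$ and $r_j=(q_n-q_{n-j})/2$. For $q_n=2t$,
$$(-1)^n\sum_{j\ge1}k(j)x_q(t-j)=I(0)+2\sum_{j\ge1}(-1)^jI(r_j).$$
Only boundedly many terms are nonzero. For these, $r_j=j\Theta+O(1)$. Since $|\Delta k|\le|\mathcal A|$ on $t\ge1$,
$$I(r_j)=I(j\Theta)-k(j\Theta)(r_j-j\Theta)+O(1).$$
By (4), $I(0)+2\sum_{j\ge1}(-1)^jI(j\Theta)=k(0)$. This is cancelled by $(-1)^nk(0)x_q(t)=-k(0)$. The linear terms sum to
$$\Theta\sum_{a\in\mathcal A}\sum_{j=1}^{2a}(-1)^{j+1}(2a+1-j)(q_n-q_{n-j}-2j\Theta)=\Theta(Wq)_n,$$
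because $W$ annihilates affine sequences. This proves (11).

**Parts 1 and 2.** The inner sums in the definition of $k(0)$ are nonincreasing in $j$, and the first two differ by at least $\Theta^2$. Hence $k(0)\ge\Theta^2$. For large $\Theta$, this exceeds $\sum_a(2a+1)\Theta$, so $k$ is nonincreasing and convex.

Fix such a $\Theta\ge M+10$ that also exceeds the error bound in (11) by $2$. Then choose
$$\Gamma>\max\big(\|k\|_1+\chi_0+2,\ \chi_0/\varepsilon\big).$$
Assumption 1 holds, and $G_0(1)>\Gamma>\chi_0/\varepsilon$. Also $g_0(0)+g_0(1)-\sum_{j\ge2}g_0(j)\ge4\Gamma-\|k\|_1-1>0$. This proves part 1.

If $x$ is a nonzero periodic sequence with values in $\{0,\pm1\}$, then $(g_0*x)(t)$ is an integer plus $\frac12\sum_j3^{-j}x(t-j)$. The latter has modulus in $(0,3/4]$, because its first nonzero term dominates the rest. So $g_0*x$ never vanishes, which proves part 2.

**Part 3.** Let $y=g_0*x_q$ and $t_n=\lfloor q_n/2\rfloor$. The coefficient of $\Gamma$ in $y(t)$ is $3x_q(t)+2x_q(t-1)+x_q(t-2)$. At $t=t_n-1,\dots,t_n+2$, it takes the values
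$$(-1)^n(6,0,-4,-6)\ \text{ if }q_n\text{ is even},\qquad(-1)^n(6,3,-2,-5)\ \text{ if }q_n\text{ is odd}.$$
Away from the switches, it equals $6x_q(t)$. Wherever it is nonzero, it determines $\operatorname{rel}_{\chi_0}(y)$ with margin at least $1$.

At the remaining samples, (11) applies. Since $(Wq)_n$ is an integer different from $\pm\beta$, we get $(-1)^n\operatorname{rel}_{\chi_0}(y(t_n))=\operatorname{rel}_\beta((Wq)_n)$, again with margin at least $1$.

By (3), it follows that $\operatorname{rel}_{\chi_0}(y)=x_{q'}$ with $q'_n=q_{n+N}-2P_d$. As $N$ is odd, $x_{q'}(t)=-x_q(t+P_d)$. Thus $u(t)=-y(t-P_d)$ solves (1) with relay output $x_q$, which is periodic and nonconstant. ∎

## Appendix C Proof of Theorem 1

Put $y=g_0*x$, $x'=\operatorname{sign}(y)$ and $y'=g_0*x'$. By (1), $x'=-x(\cdot+P_d)$, and neither $y$ nor $y'$ vanishes. Since $P_s\le2$, the equality $x(t)=x(t-1)$ implies $x'(t)=x(t)$. Define
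$$e(t)=x'(t)-x(t),\qquad f(t)=x(t-1)-x'(t).$$
The supports of $e$ and $f$ partition the *switches* of $x$, that is, the $t$ with $x(t)\ne x(t-1)$. On their respective supports, $e=2x'$ and $f=-2x'$.

We have $x'(t-1)-x'(t)=e(t-1)+f(t)$. Since $x'$ has as many switches per period as $x$, this forces
$$e(t-1)f(t)=0\quad\text{for all }t. \tag{12}$$

**The energy.** Sums without limits run over one period. Let
$$\Phi(x)=\sum_t|x(t)-x(t-1)|\,|y(t)|=\sum_t\big(e(t)-f(t)\big)y(t).$$
As $x'$ is a negated shift of $x$, we have $\Phi(x')=\Phi(x)$. On the other hand, $x'=x+e$ and $x'(t+1)=x(t)-f(t+1)$. By (12),
$$\Phi(x')=\sum_t\big(|e(t)y'(t+1)|+|f(t)y'(t)|\big)\ge\sum_t\big(e(t)y'(t+1)-f(t)y'(t)\big)=\Phi(x)-J(g_0), \tag{13}$$
where
$$J(g)=\sum_t\big(e(t)(g*f)(t+1)+f(t)(g*e)(t)\big).$$

We show that $J(g_0)\le0$. Convexity gives $g_0(t)=\sum_{L\ge1}\Delta^2g_0(L-1)\,(L-t)_+$, with nonnegative coefficients and convergence in $\ell_1$. So it suffices to treat $g(t)=(L-t)_+$.

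The products $e(t)f(s)$ vanish for $s=t$ and $s=t+1$. Their coefficient in $J(g)$ is $(L-1-t+s)_+$ for $s<t$, and $(L-s+t)_+$ for $s>t+1$. In both cases, this is the number of integers $i$ with $i\le t\le i+L-2$ and $i\le s\le i+L-1$. Hence
$$J(g)=\sum_i\Big(\sum_{t=i}^{i+L-2}e(t)\Big)\Big(\sum_{s=i}^{i+L-1}f(s)\Big).$$
The two factors are even integers. Their sum telescopes to $x(i-1)-x'(i+L-1)\in\{0,\pm2\}$, so their product is not positive. Thus $J(g_0)\le0$.

**The equality case.** Equality must now hold termwise in (13). That is, $e(t)y'(t+1)\ge0$ and $f(t)y'(t)\le0$ for all $t$.

If $e(t)\ne0$, then $t+1$ is a switch of $x'$ with $\operatorname{sign}y'(t+1)=x'(t)$. Since $x'=-x(\cdot+P_d)$, this says that $e(t+P_d+1)\ne0$. In the same way, $f(s)\ne0$ implies $f(s+P_d)\ne0$.

Suppose that neither $e$ nor $f$ is identically zero. By periodicity, choose $t<s$ with $e(t)f(s)\ne0$. Applying both implications $s-t-1$ times contradicts (12).

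So either $e=0$, which gives $x(\cdot+P_d)=-x$, or $f=0$, which gives $x(\cdot+P_d+1)=-x$. By (1), $u$ satisfies the same identity. ∎

## Appendix D Proof of Theorem 2

**Step 1: NOR gates.** Take the gate set $\Sigma\sqcup\Sigma^2$. For $\mu\ge1$ and a periodic solution $X$ of (6), define bits by
$$c_m^\alpha=1\iff X_m\ne\alpha,\qquad c_m^{(\alpha,\alpha')}=1\iff(X_{m-\mu},X_{m-\mu-1})=(\alpha,\alpha').$$
Define the input sets
$$\mathcal I_{(\alpha,\alpha')}=\{(\alpha,0),(\alpha',1)\},\qquad\mathcal I_\alpha=\{(\gamma,0):\gamma\in\Sigma^2,\ F(\gamma)=\alpha\}.$$
Then every gate $\gamma$ satisfies
$$c_m^\gamma=1\iff c^{\gamma'}_{m-\mu-e}=0\ \text{ for all }(\gamma',e)\in\mathcal I_\gamma. \tag{14}$$
No gate is an input of itself. Number the gates $1,\dots,K$.

**Step 2: the plant.** Choose $\omega$ as in Appendix A, with $Q>48\sum_\gamma|\mathcal I_\gamma|$. Assign to gate $\gamma$ the two *blocks* $2\gamma-1$ and $2\gamma$. Block $b\in(1:2K)$ has the offset
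$$o_b=\big(10\cdot2^b+(b\bmod2)\big)Q.$$
Sums of two offsets differ by at least $18Q$ unless they come from the same unordered pair. Choose $D\ge4o_{2K}$ with $D\equiv Q-19\pmod{2Q}$. Then $D$ is coprime to $2Q$.

Consider a block $b$ and an input $(\gamma',e)\in\mathcal I_{\lceil b/2\rceil}$. Let $b^+$ be the block of $\gamma'$ with the same parity as $b$, and let $b^-$ be the other one. Put into $\mathcal T$ the three integers $a$ given by
$$2a+1=(2Qe+1)D+o_b-o_{b'}+\lambda Q,\qquad(b',\lambda)\in\{(b^-,0),(b^+,-3),(b^+,3)\}. \tag{15}$$
The right side is odd and lies between $3$ and $4QD$. Doing this for all blocks and inputs gives $|\mathcal T|=6\sum_\gamma|\mathcal I_\gamma|<Q/8$.

Lemma 3 supplies $\mathcal A$ and $\beta$. Lemma 1 with $M=2Q+1$ then supplies $\Theta$, $g_0$ and $\chi_0$. None of these depends on $\mu$ or $P_d$. Part 1 follows from Lemma 1 and Theorem 1.

**Step 3: matching the delay.** Given a large $P_d$, choose $T\in\{2\Theta-1,2\Theta+1\}$ with $-DT\equiv2P_d+1\pmod4$. Let $\mu$ be the largest integer for which $N=(2Q\mu-1)D$ satisfies $NT\le2P_d+1$. Then $N\equiv Q+19\pmod{2Q}$, and
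$$2P_d+1=NT+4\rho\quad\text{for an integer }0\le\rho<QDT/2.$$
For all large $P_d$, we have $N\ge4QD(\rho+1)$ and $\mu\ge\kappa P_d$ with a fixed $\kappa>0$. Take the stretch points $4QDi+N\mathbb Z$ for $0\le i<\rho$. They are multiples of $D$, and they are at least $4QD>2\max\mathcal T$ apart.

**Step 4: the simulation.** Place marks
$$\nu_n=(-1)^{i+b+j}\quad\text{at}\quad n=iD+o_b+jQ,\qquad i\in\mathbb Z,\ b\in(1:2K),\ j\in\{0,1,3,4\}.$$
We call $i$ the *cell* of the mark. The spacing requirement holds, and $\nu_{n+N}=-\nu_n$ because $N/D$ is odd. The decision points are exactly the marks in cells $i\in2Q\mathbb Z$. Let $\mathcal E$ contain the four marks of block $b$ in cell $2Qm$ whenever $c_m^{\lceil b/2\rceil}=1$.

Then $p$ equals $\nu$ on certain whole blocks, which we call *active*, and it vanishes elsewhere. Active blocks lie in cells congruent to $-1,\dots,-15$ modulo $2Q$, so they never share a cell with a decision point. Block $b'$ in cell $2Qm-1$ is active exactly when $c_{m-\mu}^{\lceil b'/2\rceil}=1$.

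An active block that starts at $n_0$ has the values $\nu_{n_0}(1,-1,-1,1)$. Its contribution to $(H_ap)_n$ at a decision point $n$ is $\nu_{n_0}\psi(n-n_0-2a-1)$, where
$$\psi(r)=(-r)_+-(Q-r)_+-(3Q-r)_++(4Q-r)_+=\big(\min(r,Q,4Q-r)\big)_+.$$
Write $n=2QmD+o_{b_1}+jQ$ and $n_0=iD+o_{b_2}$. For $a$ as in (15), the argument of $\psi$ is
$$\big(2Q(m-e)-1-i\big)D+(o_{b_1}+o_{b'}-o_b-o_{b_2})+(j-\lambda)Q.$$
Since $D\ge4o_{2K}$ and $-3\le j-\lambda\le7$, this can lie in $(0,4Q)$ only if $i=2Q(m-e)-1$ and $\{b_1,b'\}=\{b,b_2\}$. As $b\ne b'$, the second condition means that $b_1=b$ and $b_2=b'$.

In that case, the contribution multiplied by $\nu_n$ is
$$-(-1)^{b+b'+j}\,\psi\big((j-\lambda)Q\big).$$
For the three choices in (15), this equals $-Q$ when $j\in\{1,3\}$, $j=0$ and $j=4$, respectively. It is zero otherwise. Therefore every decision point $n$ of gate $\gamma$ in cell $2Qm$ satisfies
$$\nu_n\sum_{a\in\mathcal T}(H_ap)_n=-Q\sum_{(\gamma',e)\in\mathcal I_\gamma}c^{\gamma'}_{m-\mu-e}.$$
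By (14), condition (9) holds. The increments of $q$ are periodic because $X$ is. Lemmas 3 and 1 now give a self-oscillation with relay output $x_q$ and margin at least $1$.

**Step 5: the period.** The sequence $p$ determines $X$. Different choices of $p$ move each $q_n$ by at most $2$, which is less than the spacing of the switches, so they give different $x_q$. This proves injectivity.

If $x_q$ has least period $P$, then the increments of $q$ have a period $n_1\le P$. By (8), the increments of $q_n-(-1)^np_n$ have period $2QN$. So the increments of $(-1)^np_n$ have period $2QNn_1$. Since $p$ is bounded, $p$ itself has this period. Consequently, $X$ has period $Nn_1/D\le P_dP$. This proves part 2.

**Step 6: asymmetry.** Keep $N$, $T$ and the stretch points, but use only the marks $\nu_{Q+\ell N}=(-1)^{\ell+1}$, $\ell\in\mathbb Z$. The decision points are those with $2Q\mid\ell$. Put all of them into $\mathcal E$.

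The sequence $p$ vanishes at decision points and is supported on marks, which are $N>2\max\mathcal T$ apart. So (9) holds, and Lemmas 3 and 1 again give a self-oscillation with margin at least $1$.

Its relay output repeats after $2QN$ switches. The sum of $x_q$ over this span is
$$\frac12\sum_{n=1}^{2QN}(-1)^n(q_n-q_{n-1})=\sum_{n=1}^{2QN}\big(S(\varphi_n)+d_n+p_n\big).$$
Here the terms in $T$ and $\zeta$ have cancelled, because their increments have the odd period $N$. The sequences $S(\varphi_n)$ and $d_n$ change sign under shifts by $Q$ and $N$, respectively, so they sum to zero. The sum of $p$ is $\sum_{\ell=1}^{15}(-1)^{\ell+1}=1$. Hence the oscillation is not sign-symmetric. ∎

## Appendix E Proof of Theorem 3

Apply Theorem 2 with $\Sigma=\{0,1,2,\#\}$ and the carry-save rule
$$F(\#,\alpha')=\#,\qquad F(\alpha,\alpha')=(\alpha\bmod2)+\mathbf 1_{\{2,\#\}}(\alpha')\quad(\alpha\ne\#).$$
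The claim about the ideal relay is part 1 of that theorem.

Put $n=2\mu$. Start (6) from a segment in which $\#$ occurs exactly at the multiples of $n$. The recursion preserves this property and has finitely many states. Hence it has a periodic solution $X$ with the same property. For this solution, let
$$U_j=\sum_{i=1}^{n-1}2^{i-1}X_{jn+i}.$$
In passing from $j$ to $j+1$, each digit $2$ is replaced by a carry into the next place, and the lowest place receives $1$. So $U_{j+1}\equiv U_j+1\pmod{2^{n-1}}$.

Every period of $X$ is therefore a multiple of $n2^{n-1}\ge4^\mu$. Theorem 2 gives $P\ge4^{\kappa P_d}/P_d\ge2^{\kappa P_d}$ for large $P_d$.

For the upper bound, choose an integer $R\ge1$ with $2\sum_{j>R}g_0(j)<1$. Consider a self-oscillation with margin at least $1$. If the $P_d+R$ relay outputs preceding $t$ agree with those preceding $t'$, then $|u(t)-u(t')|<1$, and so $x(t)=x(t')$. By induction and periodicity, $P$ divides $t-t'$. There are at most $3^{P_d+R}$ such words, so $P\le3^{P_d+R}$. ∎

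## Appendix F Verification of Example 1

For large $\Theta$, the bound $k(0)\ge\Theta^2$ shows that $g_0$ satisfies Assumption 1. Let $\delta$ be $14$-periodic with
$$(\delta(0),\dots,\delta(13))=(0,1,2,3,4,5,5,5,4,3,2,1,0,0).$$
Then $w(\tau)=\delta(\tau)-2\delta(\tau-3)+\delta(\tau-6)$ takes the values $2,4,4,4,2,1,-1$ at $\tau=0,\dots,6$, and $w(\tau+7)=-w(\tau)$. In particular, $\Delta\delta=\operatorname{rel}_{7/4}(w)$.

Put $t_n=\Theta n+\delta(3n)$, $q_n=2t_n$, $y=g_0*x_q$ and $Y_i=(-1)^ny(t_n+i)$. Equation (11) gives $Y_0$. Summing the responses to the jumps of $x_q$ gives $Y_i-Y_{i-1}=-2(g_0(i)-\Theta)+O(1)$ for $i=0,1,2$. Hence $Y_{-1}>0$ and, with $w=w(3n)$,
$$(Y_0,Y_1,Y_2)=\Theta\big(2w+\tfrac72,\ 2w-\tfrac72,\ 2w-\tfrac{17}2\big)+O(1).$$
Moreover, $y$ is monotone on each run of $x_q$, because
$$y(t)-y(t-1)=\sum_{j\ge1}\big(g_0(j-1)-g_0(j)\big)\big(x_q(t)-x_q(t-j)\big).$$
So $y$ never vanishes, and it changes sign exactly at the times
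$$t_n+1+\Delta\delta(3n)=t_{n+5}-(5\Theta-1).$$
Thus $x_q$ is the relay output of a solution of (1) with $\chi_0=0$ and $P_d=5\Theta-1$. Its sum over $14\Theta$ samples is $2\sum_{\tau=0}^{13}(-1)^\tau\delta(\tau)=-2$. ∎
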